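# Ziggurat Decision Rules for the Fusion of Several Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

This article finds exact minimax rules under zero-one loss for a location parameter that has finitely many equally spaced values and is measured by $k$ sensors with elliptical noise. For one sensor with Cauchy noise, McKendall and Mintz (1990) showed that a non-monotonic step function, the ziggurat rule, is minimax provided its jump points are correctly ordered. They left the ordering as a conjecture. The conjecture is proved here, and that problem is solved explicitly in terms of the root of one trigonometric equation.

The main theorem extends the conclusion to several sensors. A ziggurat rule, built from nested likelihood-ratio tests between adjacent locations, is the unique minimax rule for every spacing and every number of locations in two cases. In the first, $k\ge3$ and the noise density $f$ is positive and strictly decreasing along rays, with $f^{-1/4}$ convex. In the second, the noise is Student with $\nu$ degrees of freedom and $\nu+k\ge2$. The first statement is false for $k=2$, and the second is false whenever $\nu+k<2$.

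## 1 Introduction

This article studies the fusion model $Z=\theta\mathbf a+V$ with a vector measurement. The vector $Z\in\mathbb R^k$ lists the readings of $k$ sensors, $\mathbf a\neq0$ lists their known gains, and $\theta$ is one of $N\ge2$ equally spaced values. The loss is zero for a correct decision and one otherwise. Minimaxity is among all rules, randomized or not.

The first problem has elliptical noise. Its motivation is Theorem 1 of [McKendall and Mintz, 1990], which treats one sensor, standard Cauchy noise, and unit spacing. That theorem obtains the jump points of a ziggurat rule from a system of equalizer equations. It concludes that the rule is admissible and minimax *if* the points are correctly ordered, a hypothesis supported there by numerical evidence. Theorem 1 below needs no such hypothesis, allows every spacing, and adds uniqueness of the rule and of the least-favorable prior. With three or more sensors, it holds for a nonparametric class: all positive elliptical densities $f$ that decrease strictly along rays and have $f^{-1/4}$ convex. It also holds for Student noise when $\nu+k\ge2$.

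The second problem is the original one, with a single Cauchy sensor. Corollary 3 proves the ordering conjecture. Theorem 4 gives the minimax risk, the least-favorable prior, and the jump points explicitly.

The closest other results for a bounded location concern a scalar measurement. [Zeytinoglu and Mintz, 1984] and [McKendall, 1990] find monotonic minimax rules under a monotone likelihood ratio. [Kamberova and Mintz, 1999] weaken that condition for an interval of locations, and construct near-minimax non-monotonic rules when the weaker condition fails. [Bartroff and Chakraborty, 2025] compute fixed-width intervals that are optimal among monotonic ones. [Gupta et al., 2023] treat several independent measurements of an unrestricted location. The strategy of finding a Bayes equalizer rule through equations between adjacent locations is taken from [McKendall and Mintz, 1990]. The new ingredient is an inequality for the distribution of a likelihood ratio, which forces the resulting tests to be nested.

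Section 2 treats elliptical noise, and section 3 treats one Cauchy sensor. Section 4 shows that the conditions $k\ge3$ and $\nu+k\ge2$ cannot be relaxed.

## 2 Elliptical Noise Distribution

This section builds the minimax rule from $N-1$ two-point tests. Section 2.1 states the assumptions, and section 2.2 previews the construction. Sections 2.3 and 2.4 define ziggurat rules and find their risk. Section 2.5 solves the equalizer equations. Section 2.6 proves the central inequality, and sections 2.7 and 2.8 derive the minimax rule from it.

### 2.1 Elliptical Distribution

An elliptical density is a spherically symmetric density after an invertible linear change of variables. An affine transformation of $Z$ and a relabeling of $\theta$ therefore reduce the model to
$$Z=\theta ue+V,\qquad \theta\in\Theta_n:=\{-n,-n+1,\dots,n\},\qquad N=2n+1 .$$
Here $e$ is the first coordinate vector, $u>0$, and the density $f$ of $V$ depends only on $|z|$. If $N$ is even, then $n$ is a half-integer.

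Throughout, $f$ is positive, continuous, and strictly decreasing in $|z|$. When $k=1$, only Student densities are considered. The main results assume one of two conditions:

- **(C)** $k\ge3$ and $f^{-1/4}$ is convex.
- **(S)** $f(z)\propto(1+|z|^2)^{-(\nu+k)/2}$, where $\nu>0$ and $\nu+k\ge2$.

In (S), the scale of the Student distribution is absorbed in $u$. The Cauchy distribution is the case $k=\nu=1$.

**Example 2.1** For $k\ge3$, condition (C) holds if $f$ is log-concave. It holds for the heavy-tailed densities $f\propto(1+|z|^b)^{-c}$ with $b\ge1$, $bc\ge4$, and $bc>k$. For $k\ge4$, it holds whenever $f^{-1/k}$ is convex, which is the condition that characterizes densities of convex measures [Borell, 1975]. □

**Notation** Let $f_i(z):=f(z-iue)$, and let $P_i$ be the corresponding distribution. Define
$$t_\pm(z):=\frac{f(z)}{f(z\mp ue)},\qquad \alpha(t):=P\{t_+(V)<t\}=P\{t_-(V)<t\},\qquad t\ge0,$$
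$$R_\infty:=2\alpha(1)=2P\{V_1>u/2\}\in(0,1).$$

The variable $t_+(V)$ has no atoms. For $k\ge2$, given $|V|$, it is a strictly monotonic function of the continuously distributed coordinate $V_1$. For $k=1$, each level set of $t_+$ has at most two points. Thus $\alpha$ is continuous. Since $t_+$ is continuous and $f>0$, the function $\alpha$ is strictly increasing where $0<\alpha<1$.

For $t>0$, the set $A=\{tf_1>f_0\}$ satisfies
$$P_0(A)=\alpha(t),\qquad P_1(A^c)=\alpha(1/t). \tag{1}$$
In particular, $\alpha(t)=0$ if and only if $\alpha(1/t)=1$. If $t\le1$, then $f_1>f_0$ on $A$. By symmetry between $t$ and $1/t$, it follows that
$$\alpha(t)+\alpha(1/t)\le1,\qquad t>0. \tag{2}$$

### 2.2 Introduction

Take $n=2$ and noise satisfying (S). The least-favorable prior $p$ is even and solves
$$2\alpha(p_1/p_0)=\alpha(p_0/p_1)+\alpha(p_2/p_1)=\alpha(p_1/p_2).$$
The set on which the posterior prefers $1$ to $0$ is a ball, and so is the set on which it prefers $2$ to $1$. The point to be proved is that the second ball lies inside the first. The minimax rule then equals $2$ on the inner ball and $1$ on the rest of the outer ball. It equals $-2$ and $-1$ on the mirror images of these sets, and $0$ elsewhere.

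### 2.3 Ziggurat Decision Rule

**Notation** For a positive probability function $p$ on $\Theta_n$, let
$$w_i:=p_if_i,\qquad A_i:=\{w_{i+1}>w_i\}\quad(-n\le i<n),\qquad p_{\pm(n+1)}:=0 .$$

**Definition: ziggurat decision rule** The prior $p$ is *nested* if $A_{-n}\supset A_{-n+1}\supset\dots\supset A_{n-1}$ up to null sets. The *ziggurat rule* of a nested prior is
$$\delta_p:=-n+\sum_{i=-n}^{n-1}\mathbf 1_{A_i}.$$

**Remark** The ziggurat rules over $\mu_i$-constrained partitions in [McKendall and Mintz, 1990] have this form. Section 3.1 gives the correspondence.

### 2.4 Bayes Rule and Risk Function

**Proposition 1** *If $p$ is nested, then $\delta_p$ is the Bayes rule against $p$, unique up to null sets. Its risk is*
$$R(i,\delta_p)=\alpha(p_{i-1}/p_i)+\alpha(p_{i+1}/p_i),\qquad i\in\Theta_n .$$

*Proof.* Adjacent weights are equal only on a null set. For almost every $z$, therefore, $w_i(z)$ increases strictly in $i$ up to $i=\delta_p(z)$ and decreases strictly afterward. So $\delta_p(z)$ is the unique posterior mode. Up to a null set, $\{\delta_p\ne i\}$ is the disjoint union of $\{w_{i-1}>w_i\}$ and $\{w_{i+1}>w_i\}$, with one set absent when $i=\pm n$. Their probabilities under $P_i$ are the two terms stated. □

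### 2.5 Ziggurat-Equalizer Equations

The *ziggurat-equalizer equations* for a positive probability function $p$ and a number $R$ are
$$\alpha(p_{i-1}/p_i)+\alpha(p_{i+1}/p_i)=R,\qquad i\in\Theta_n. \tag{3}$$
They do not presuppose that $p$ is nested.

**Proposition 2** *Equations (3) have a solution. Every solution satisfies*
$$(1-1/N)\,R_\infty\le R<R_\infty .$$

*Proof.* For non-negative arguments, define
$$m(a,b):=\int\min(af_0,bf_1),\qquad J(x):=\sum_{i=-n}^{n-1}m(x_i,x_{i+1}).$$
By (1), for every $t>0$,
$$m(a,b)\le a\,\alpha(t)+b\,\alpha(1/t), \tag{4}$$
with equality if $t=b/a$. Taking $t=1$ shows that every probability function $x$ satisfies
$$J(x)\le R_\infty\left(1-\tfrac12(x_{-n}+x_n)\right). \tag{5}$$

Let $p$ maximize the continuous function $J$ over probability functions, and put $R:=J(p)<1$. By homogeneity, $J(x)-R\sum x_i$ attains its maximum over the non-negative orthant at $p$.

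If $p$ is not positive, there are adjacent indices $j,l$ with $p_j=0<p_l$. Raising $p_j$ to $\varepsilon$ increases $J$ by at least $\varepsilon\int\min(f_j,p_lf_l/\varepsilon)$. This integral tends to $1>R$ as $\varepsilon\downarrow0$, a contradiction. Hence $p$ is positive, and $\partial J/\partial x_i=R$ at $p$. Since ties are null, dominated convergence gives $\partial m/\partial a=\alpha(b/a)$ and $\partial m/\partial b=\alpha(a/b)$. Thus $(p,R)$ solves (3).

Now let $(p,R)$ be any solution. Apply (4) to the $i$th term of $J$ with $t=p_{i+1}/p_i$. This gives $J(x)\le R$ for every probability function $x$, with equality at $x=p$. The uniform $x$ gives the lower bound, and (5) at $x=p$ gives the upper bound. □

**Remark** The function $J$ is the lower bound on Bayes risk that comes from the tree inequality of [Hunter, 1976], applied to a path. See [Weiner, 2026] for that inequality in discrimination problems.

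### 2.6 Nesting Inequality

The *nesting inequality* is
$$\alpha(t_+(z))+\alpha(t_-(z))\ge R_\infty\qquad\text{for all }z\in\mathbb R^k. \tag{6}$$
It does not involve $N$. Proposition 3 proves it under (C), and proposition 4 proves it under (S).

#### Three or More Sensors

**Proposition 3** *Assume (C). If $c_+,c_->0$ and $c_++c_-\ge2$, then*
$$\alpha(c_+^4)+\alpha(c_-^4)\ge R_\infty. \tag{7}$$
*Consequently, (6) holds.*

*Proof.* Write $f(z)=g(|z|)^{-4}$, where $g$ is convex and strictly increasing. Then $t_\pm(z)=c_\pm^4$ for $c_\pm=g(|z\mp ue|)/g(|z|)$, and convexity gives $c_++c_-\ge2$. So (7) implies (6).

Since $\alpha$ is non-decreasing, it suffices to show that for $0<s<1$,
$$\alpha((1+s)^4)-\alpha(1)\ \ge\ \alpha(1)-\alpha((1-s)^4).$$
Let $g_0:=g(|z|)$ and $g_1:=g(|z-ue|)$. Reflection in the hyperplane $z_1=u/2$ exchanges $g_0$ and $g_1$. After this reflection is applied to the right side, the claim is
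$$\int_{g_0<g_1<(1+s)g_0}g_0^{-4}\,dz\ \ge\ \int_{g_0<g_1<g_0/(1-s)}g_1^{-4}\,dz. \tag{8}$$
It will be proved separately on each spheroid with foci $0$ and $ue$.

*Step 1: spheroidal coordinates.* On the half-space $z_1<u/2$, write
$$|z|=\sigma-x,\qquad |z-ue|=\sigma+x,\qquad \sigma\ge u/2,\quad 0<x\le u/2 .$$
Then $z_1=u/2-2\sigma x/u$. The distance $\rho$ from the first axis satisfies
$$\rho^2=\frac4{u^2}\Big(\sigma^2-\frac{u^2}4\Big)\Big(\frac{u^2}4-x^2\Big),\qquad \rho\,d\rho\,dz_1=\frac2u(\sigma^2-x^2)\,d\sigma\,dx .$$
After integration over rotations about that axis, the volume element is a constant multiple of $W\,d\sigma\,dx$, where $W=(\sigma^2-x^2)\rho^{k-3}$. Because $k\ge3$, the weight $W$ is non-increasing in $x$.

Fix $\sigma$, and put $a(x):=g(\sigma-x)$ and $b(x):=g(\sigma+x)$. The ratio $b/a$ increases continuously and strictly from $1$. Let $x_1$ and $x_2$ be the points where it reaches $1+s$ and $1/(1-s)$, using $u/2$ for a level that is not reached. Then $x_1\le x_2$, and (8) follows from
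$$\int_0^{x_1}(a^{-4}-b^{-4})\,W\,dx\ \ge\ \int_{x_1}^{x_2}b^{-4}\,W\,dx .$$
This is immediate if $x_1=u/2$, so assume $x_1<u/2$. Both integrands are non-negative. Also $W\ge W(x_1)$ on the left and $W\le W(x_1)$ on the right. It therefore suffices to prove
$$\int_0^{x_1}(a^{-4}-b^{-4})\,dx\ \ge\ \int_{x_1}^{x_2}b^{-4}\,dx. \tag{9}$$

*Step 2: convexity bounds.* Multiply $g$ by a constant so that $a(x_1)=1$ and $b(x_1)=1+s$. Let $\gamma>0$ be the right derivative of $g$ at $\sigma+x_1$.

On $[x_1,x_2]$, the function $b$ has slope at least $\gamma$, and $b\le a/(1-s)\le1/(1-s)$. Hence
$$\int_{x_1}^{x_2}b^{-4}\,dx\le\frac1\gamma\int_{1+s}^{1/(1-s)}y^{-4}\,dy=\frac{(1+s)^{-3}-(1-s)^3}{3\gamma}.$$

On $[0,\sigma+x_1]$, the function $g$ has slope at most $\gamma$. For $0\le x\le x_1$ and $y=\gamma(x_1-x)$, this gives
$$a(x)\le1+y,\qquad b(x)\ge1+s-y.$$
Since $a(0)=b(0)$, these bounds imply $\gamma x_1\ge s/2$. Keeping only $0\le y\le s/2$ gives
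$$\int_0^{x_1}(a^{-4}-b^{-4})\,dx\ge\frac1\gamma\int_0^{s/2}\big[(1+y)^{-4}-(1+s-y)^{-4}\big]dy=\frac{1-2(1+s/2)^{-3}+(1+s)^{-3}}{3\gamma}.$$

*Step 3: comparison.* Inequality (9) now follows from $1+(1-s)^3\ge2(1+s/2)^{-3}$. This holds for $0<s<1$ because
$$\big(1+(1-s)^3\big)(2+s)^3-16=s^3(12+3s-3s^2-s^3)>0. \qquad\square$$

#### Student Noise

The next proof uses stereographic projection, a standard device for Cauchy families [McCullagh, 1996; Kato and McCullagh, 2020].

**Notation** Let $\phi:=\arctan(u/2)$. Define points of the unit sphere in $\mathbb R^{k+1}$, with coordinates indexed from $0$, by
$$\xi(z):=\frac{(1-|z|^2,\ 2z)}{1+|z|^2},\qquad d_\pm:=(-\sin\phi,\pm\cos\phi,0,\dots,0).$$
Define also
$$H(y):=P\{\langle\xi(V),d_+\rangle>y\},\qquad G(\beta):=H(\sin(\phi+\beta))+H(\sin(\phi-\beta)).$$
For Student noise, direct expansion gives
$$t_\pm(z)^{2/(\nu+k)}=\frac{1+|z\mp ue|^2}{1+|z|^2}=1+\frac{u^2}2-\frac u{\cos\phi}\langle\xi(z),d_\pm\rangle. \tag{10}$$
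The right side equals $1$ when the inner product equals $\sin\phi$. Therefore
$$\alpha(t_\pm(z))=H(\langle\xi(z),d_\pm\rangle),\qquad G(0)=R_\infty. \tag{11}$$

**Proposition 4** *Let the noise be Student. If $\nu+k\ge2$, then $G$ is non-decreasing on $[0,\pi/2-\phi]$, and (6) holds. If $\nu+k<2$, then $G$ is strictly decreasing on this interval.*

*Proof.* Stereographic projection has Jacobian proportional to $(1+|z|^2)^{-k}$, and $1+\xi_0=2/(1+|z|^2)$. So $\xi(V)$ has density proportional to $(1+\xi_0)^q$ on the sphere, where $q:=(\nu-k)/2$.

Write $\xi=d_+\sin\omega+\eta\cos\omega$, where $|\omega|<\pi/2$ and $\eta$ is a unit vector orthogonal to $d_+$. Surface measure is $\cos^{k-1}\omega\,d\omega\,d\eta$. Let $Y\in[-1,1]$ be the component of $\eta$ along $(\cos\phi,\sin\phi,0,\dots,0)$. Then
$$1+\xi_0=1-\cos(\omega-\phi)+(1+Y)\cos\phi\cos\omega .$$
The density of $\omega$ is thus
$$\psi(\omega)\propto\cos^{k-1}\omega\ E\big[(1-\cos(\omega-\phi)+(1+Y)\cos\phi\cos\omega)^q\big],$$
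where the expectation is over uniform $\eta$. For $k=1$, the variable $Y$ is $\pm1$ with equal probabilities.

On $[0,\pi/2-\phi]$, the function $G$ is absolutely continuous, with $G'(\beta)=\psi(\phi-\beta)-\psi(\phi+\beta)$. Fix $\beta$ in the interior. The two values of $\psi$ are a common positive multiple of the expectation of
$$c^{k-1}(D+Bc)^q,\qquad D:=1-\cos\beta>0,\quad B:=(1+Y)\cos\phi\ge0,$$
at $c=\cos(\phi-\beta)$ and at $c=\cos(\phi+\beta)$. Both values of $c$ are positive, and the first is larger.

If $q\ge0$, the expression is non-decreasing in $c$. If $q<0$, write it as $c^{(\nu+k-2)/2}(D/c+B)^q$, which is non-decreasing when $\nu+k\ge2$. So $G'\ge0$ whenever $\nu+k\ge2$. If $\nu+k<2$, then $k=1$ and $q<0$. The expression is then constant for $Y=-1$ and strictly decreasing for $Y=1$, so $G'<0$.

It remains to prove (6) when $\nu+k\ge2$. By symmetry, assume $\xi_1(z)=\sin\beta$ with $0\le\beta\le\pi/2$. Then $\xi_0(z)\ge-\cos\beta$, so $\langle\xi(z),d_\pm\rangle\le\sin(\phi\pm\beta)$. By (11), the left side of (6) is at least $G(\beta)$. If $\beta\le\pi/2-\phi$, then $G(\beta)\ge G(0)=R_\infty$. For larger $\beta$, the first term of $G$ is at least $H(1)=0$ and the second is non-decreasing. Hence $G(\beta)\ge G(\pi/2-\phi)\ge R_\infty$. □

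### 2.7 Equalizer Rule

**Proposition 5** *Assume (C) or (S), and let $(p,R)$ solve (3). Then*
$$\{w_{i+1}\ge w_i\}\subset\{w_i>w_{i-1}\},\qquad -n<i<n. \tag{12}$$
*In particular, the closure of $A_i$ lies in $A_{i-1}$, the prior $p$ is nested, and $\delta_p$ has constant risk $R$.*

*Proof.* If (12) fails at $z$, then $w_{i\pm1}(z)\ge w_i(z)$ for both signs. With $y=z-iue$, this says that $p_{i\pm1}/p_i\ge t_\pm(y)$. By (3) and (6),
$$R\ge\alpha(t_+(y))+\alpha(t_-(y))\ge R_\infty,$$
contrary to proposition 2. Proposition 1 gives the risk. □

### 2.8 Minimax Rule

**Theorem 1** *Let $f$ be as in section 2.1, and assume (C) or (S). For every $u>0$ and $N\ge2$, equations (3) have exactly one solution $(p^*,R^*)$. The prior $p^*$ is even and nested. Together with its ziggurat rule $\delta^*$, it has these properties:*

1. *$\delta^*$ is the Bayes rule for $p^*$.*
2. *$\delta^*$ has constant risk $R^*$, and $(1-1/N)R_\infty\le R^*<R_\infty$.*
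3. *$\delta^*$ is minimax, and every minimax rule equals it almost everywhere.*
4. *No rule dominates $\delta^*$, so it is admissible.*
5. *$p^*$ is the only least-favorable prior.*

*Proof.* Let $(p^*,R^*)$ be any solution. Propositions 1, 2, and 5 give nestedness and properties 1 and 2. The maximum risk of any rule is at least its average risk under $p^*$, which is at least $R^*$. So $\delta^*$ is minimax and $p^*$ is least favorable. A rule with risk at most $R^*$ everywhere is Bayes against $p^*$, so it equals $\delta^*$ almost everywhere. This proves properties 3 and 4.

Let $p'$ be any least-favorable prior. Its Bayes risk is $R^*$, so $\delta^*$ is Bayes against $p'$. Fix $i<n$, and form $w_i$ and $A_i$ from $p^*$. The open sets $A_i$ and $B_i:=\{w_{i+1}<w_i\}$ are non-empty because $R^*<1$. Their union is dense because ties are null. Since $\mathbb R^k$ is connected, some point $z$ lies in both closures, and $w_i(z)=w_{i+1}(z)$.

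By (12), $w_{i-1}(z)<w_i(z)$ and $w_{i+2}(z)<w_{i+1}(z)$ whenever these indices exist. Near $z$, therefore, $\delta^*$ equals $i+1$ on $A_i$ and $i$ on $B_i$. The Bayes property for $p'$ and continuity give $p'_if_i(z)=p'_{i+1}f_{i+1}(z)$. Hence $p'_i/p^*_i=p'_{i+1}/p^*_{i+1}$ for every $i<n$, and $p'=p^*$. This proves property 5.

Every solution of (3) is least favorable, so the solution is unique. It is even because (3) is invariant under $i\mapsto-i$. □

**Corollary 2** *Under (C), the sequence $(p_i^*)^{1/4}$ is strictly concave.*

*Proof.* For $-n<i<n$, put $c_\pm=(p^*_{i\pm1}/p_i^*)^{1/4}$. If $c_++c_-\ge2$, then (3) and (7) give $R^*\ge R_\infty$, a contradiction. □

**Remark** Given $R$, the first $N-1$ equations of (3) determine the ratios $p_{i+1}/p_i$ one after another. The last equation then determines $R$. Thus the minimax problem reduces to one scalar equation in terms of $\alpha$, for any number of sensors.

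**Remark** The exponent $1/4$ in (C) is not claimed to be the best possible. Independent heavy-tailed sensors do not have an elliptical joint density, and the theorem does not cover them.

## 3 Cauchy Noise Distribution

This section takes $k=\nu=1$. Section 3.1 removes the hypothesis from Theorem 1 of [McKendall and Mintz, 1990]. Section 3.2 solves equations (3) explicitly.

### 3.1 Partition Conjecture

Let $u=1$, and let $n$ be a positive integer. For $1\le i\le n$, take $y_i\in(i-\frac12,\ i-\frac12+\frac{\sqrt5}2)$, and define
$$\mu_i(y):=i-\tfrac12+\frac{5/4}{y-i+\frac12},\qquad I_i:=(y_i,\mu_i(y_i)).$$
In terms of probabilities, the equalizer equations of McKendall and Mintz are
$$2P_0(I_1)=P_i(I_i^c)+P_i(I_{i+1})=P_n(I_n^c),\qquad 1\le i<n, \tag{13}$$
with the middle member absent when $n=1$. The next corollary is the conjecture in section 2.7 of their article.

**Corollary 3** *Every such solution of (13) satisfies*
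$$0<y_1<\dots<y_n<\mu_n(y_n)<\dots<\mu_1(y_1).$$

*Proof.* With $x=z-i+\frac12$, the ratio $f_i(z)/f_{i-1}(z)$ is an increasing function of $x/(x^2+5/4)$. So $I_i$ is the set where the ratio exceeds its value at $y_i$. Let $p$ be the even prior with $p_{i-1}/p_i=f_i(y_i)/f_{i-1}(y_i)$ for $1\le i\le n$. Then $A_{i-1}=I_i$, and (13) becomes (3). By proposition 5, the closure of $I_{i+1}$ lies in $I_i$. □

### 3.2 Explicit Minimax Rule

**Theorem 4** *Let $k=\nu=1$, $u>0$, $N\ge2$, and $\phi=\arctan(u/2)$. Let $\lambda$ be the unique root in $(0,\pi/2)$ of*
$$N\lambda+\arctan\frac{\tan\lambda}{\sin\phi}=\pi, \tag{14}$$
*and let $\kappa:=\arcsin(\cos\phi\cos\lambda)$. Then*
$$R^*=\frac{2\kappa}\pi,\qquad p_i^*\ \propto\ \cos\kappa+\sin\phi\cos2i\lambda .$$
*For $i\in\Theta_n$ with $0\le i<n$, the rule $\delta^*$ steps between $i$ and $i+1$ at the two points*
$$iu+\tan\Big(\frac\pi4+\frac{\phi\pm(\kappa-\chi_i)}2\Big),\qquad \chi_i:=2\arctan\Big(\frac{\cos\phi\sin\lambda}{\cos\kappa+\sin\phi}\tan i\lambda\Big).$$
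*Its other steps are the mirror images of these and, if $N$ is even, a step at $0$.*

*Proof.* The left side of (14) increases from $0$ to $(N+1)\pi/2$. So the root exists, is unique, and satisfies $n\lambda<\pi/2$. Thus $\chi_i$ is defined, odd, and increasing on $\Theta_n$.

Here $\xi(V)$ is uniform on the circle. Put $C:=1+2\tan^2\phi$ and $S:=2\sin\phi/\cos^2\phi$. By (10),
$$\alpha(C-S\cos\omega)=\omega/\pi,\qquad 0\le\omega\le\pi. \tag{15}$$

Let $c_i:=\cos\kappa+\sin\phi\cos2i\lambda$. The identity $\cos^2\kappa-\sin^2\phi=\cos^2\phi\sin^2\lambda$ shows that $c_i>0$. With the half-angle formulas, it also gives
$$c_i\cos\chi_i=\sin\phi+\cos\kappa\cos2i\lambda,\qquad c_i\sin\chi_i=\cos\phi\sin\lambda\sin2i\lambda. \tag{16}$$
The definitions of $C$, $S$, and $\kappa$ give
$$C-S\sin\phi=1,\qquad C\sin\phi-S\cos^2\kappa=\sin\phi\cos2\lambda,\qquad S\sin\kappa\cos\phi\sin\lambda=\sin\phi\sin2\lambda.$$
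Expanding $\cos(\kappa\mp\chi_i)$ and using (16) therefore yields
$$c_i\big(C-S\cos(\kappa\mp\chi_i)\big)=\cos\kappa+\sin\phi\cos(2i\lambda\pm2\lambda)=c_{i\pm1}. \tag{17}$$

Next, let $\zeta$ be the arctangent in (14). Then $\cos\zeta=\sin\phi\cos\lambda/\cos\kappa$, $\sin\zeta=\sin\lambda/\cos\kappa$, and $2n\lambda=\pi-\lambda-\zeta$. Substitution in (16) gives
$$c_n\cos\chi_n=(1+\sin\phi)\sin^2\lambda,\qquad c_n\sin\chi_n=(1+\sin\phi)\sin^2\lambda\,\tan\kappa .$$
Hence $\chi_n=\kappa$, and all the angles $\kappa\mp\chi_i$ lie in $[0,2\kappa]\subset[0,\pi]$.

Let $p$ be proportional to $c$ on $\Theta_n$. By (15) and (17),
$$\alpha(p_{i\pm1}/p_i)=(\kappa\mp\chi_i)/\pi .$$
This also holds when $i\pm1\notin\Theta_n$, because both sides then vanish. So $(p,2\kappa/\pi)$ solves (3), and theorem 1 identifies it with $(p^*,R^*)$.

Finally, $z\in A_i$ exactly when $\xi(z-iu)$ is within angle $\kappa-\chi_i$ of $d_+$. The point $d_+$ has polar angle $\pi/2+\phi$, and $\xi(\tan\omega)$ has polar angle $2\omega$. For $i\ge0$, we have $\kappa-\chi_i\le\kappa<\pi/2-\phi$, so $A_i$ is the bounded interval with the stated endpoints. Evenness of $p^*$ gives the other steps. □

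**Example 3.1** Let $u=1$ and $n=2$. Then $\lambda\approx0.4608$ and $R^*\approx0.5915$. The masses at $0,\pm1,\pm2$ are $0.280$, $0.232$, $0.128$. The positive jump points are $0.617$, $1.912$, $4.536$, $11.21$. For $n=3$, the risk is $0.635$. These values agree with the numerical solutions in [McKendall and Mintz, 1990]. □

**Remark** For fixed $u$, equation (14) gives $N\lambda\to\pi$ as $N\to\infty$. Hence $R_\infty-R^*\sim2\pi/(uN^2)$, and $p^*$ approaches the cosine-squared shape that [Bickel, 1981] found for a bounded normal mean under squared error.

## 4 Noise Distributions Without a Ziggurat Minimax Rule

This section gives two examples in which no ziggurat rule is minimax once $N$ is large. Example 4.1 treats every Student distribution excluded by (S). Example 4.2 has $f^{-1/4}$ convex but only two sensors. Both use proposition 6, which, like propositions 1 and 2, needs neither (C) nor (S).

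**Proposition 6** *Let $N\ge3$. If a ziggurat rule $\delta_p$ is minimax, then $p$ solves (3), and no point $y$ satisfies both*
$$p_n/p_{n-1}>t_+(y)\qquad\text{and}\qquad p_{n-2}/p_{n-1}>t_-(y). \tag{18}$$

*Proof.* Suppose the risk of $\delta_p$ at $j$ is below its maximum. Then $P_j\{\delta_p=j\}>0$, so $P_i\{\delta_p=j\}>0$ for all $i$. With probability $\varepsilon$, replace the decision $j$ by another value chosen uniformly. This lowers the risk at every $i\ne j$ and raises the risk at $j$ by at most $\varepsilon$. For small $\varepsilon$, that contradicts minimaxity. So the risk is constant, and proposition 1 gives (3).

If (18) held, then $w_{n-2}>w_{n-1}$ and $w_n>w_{n-1}$ on a neighborhood of $y+(n-1)ue$. The prior would not be nested. □

**Example 4.1** Let the noise be Student with $k=1$ and $0<\nu<1$, and fix any $u>0$. Suppose that a ziggurat rule $\delta_p$ is minimax for infinitely many $N$, and take limits along these $N$.

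By (3) and proposition 2, $\alpha(p_{n-1}/p_n)=R\to R_\infty$. So $p_n/p_{n-1}\to\tau$, where $\alpha(1/\tau)=R_\infty$. Since $\alpha(1)<R_\infty<1$, it follows that $0<\alpha(\tau)<\alpha(1)$. Thus $\alpha(\tau)=H(\sin(\phi+\beta_0))$ for some $\beta_0\in(0,\pi/2-\phi)$.

Proposition 4 gives $G(\beta_0)<R_\infty$. For $\beta$ slightly larger than $\beta_0$, therefore,
$$H(\sin(\phi+\beta))<\alpha(\tau)=\lim\alpha(p_n/p_{n-1}),$$
$$H(\sin(\phi-\beta))<R_\infty-\alpha(\tau)=\lim\alpha(p_{n-2}/p_{n-1}).$$
The point $y=\cot(\beta/2)$ has $\xi(y)=(-\cos\beta,\sin\beta)$. By (11), the two left sides are $\alpha(t_+(y))$ and $\alpha(t_-(y))$. So (18) holds for large $N$, contrary to proposition 6. □

**Example 4.2** Let $k=2$ and $u=1/100$. For $L>0$, define
$$f(z)\propto\begin{cases}e^{-|z|}&\text{if }|z|\le L,\\ e^{-L}\big(1+(|z|-L)/2\big)^{-4}&\text{if }|z|>L.\end{cases}$$
The radial profile of $f^{-1/4}$ is exponential and then linear, and its slope doubles at $L$. So $f^{-1/4}$ is convex. At $y=(L+2)e$,
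$$t_\pm(y)=\tau_\pm:=(1\mp u/4)^4 .$$

First consider the limiting density $e^{-|z|}/(2\pi)$. The density of $V_1$ is at most $1/\pi$, so $1-R_\infty\le u/\pi$. If $\omega$ is the polar angle of $z$, then
$$e^{-u\cos\omega}\le t_+(z)=e^{|z-ue|-|z|}\le e^u<1/\tau_+ .$$
Hence $\alpha(1/\tau_+)=1$. Since $u^{-1}\log\tau_-<0.999<\cos2u$,
$$1-\alpha(\tau_-)\ge\frac1\pi\arccos\frac{\log\tau_-}u>\frac{2u}\pi .$$
The limiting density thus satisfies
$$\alpha(1/\tau_+)>R_\infty,\qquad \alpha(\tau_-)<2R_\infty-1. \tag{19}$$

As $L\to\infty$, the density $f$ converges to the limiting density in total variation, and their ratios $t_+$ agree on $|z|\le L-u$. So $\alpha$ converges pointwise, and (19) holds for all large $L$. Fix such an $L$.

Let $(p,R)$ solve (3). Then $\alpha(p_{n-1}/p_n)=R<\alpha(1/\tau_+)$, so $p_n/p_{n-1}>\tau_+$. By (2) and (3),
$$\alpha(p_{n-2}/p_{n-1})=R-\alpha(p_n/p_{n-1})\ge2R-1 .$$
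By proposition 2 and (19), the right side exceeds $\alpha(\tau_-)$ for all large $N$. Then (18) holds at $y$, and no ziggurat rule is minimax. □
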